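# Exact bandwidth conditions for the efficiency of kernel-weighted least squares with symmetric errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-step weighted least squares with $q$ covariates, where the weights invert an untrimmed Nadaraya–Watson estimate of the variance. The errors are symmetric and satisfy mild regularity conditions, their scale is bounded above and below, and the kernel is nonnegative and compactly supported. The bandwidth is deterministic, with $h\to0$ and $nh^q\to\infty$. For densities bounded below on a convex body, entropy arguments give efficiency when $nh^{2q+\delta}\to\infty$. Provided that the optimal weights improve on ordinary least squares in every direction, we find the necessary and sufficient condition, for every design with a density and two moments. For a bounded design and the uniform kernel, it says that the expected number of isolated design points is $o(\sqrt n)$. For positive continuous densities on smooth strictly convex bodies, the threshold is $nh^q=c^*\log n$ with an explicit $c^*$, and below it the estimator is asymptotically equivalent to ordinary least squares. Efficiency for all bounded designs holds exactly when $nh^{2q}\to\infty$. For the Gaussian design it holds exactly when $nh^{2q}/(\log n)^{q-1}\to\infty$.

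**Keywords:** efficiency, weighted regression, bandwidth, isolated points.

## 1 Introduction

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent and identically distributed in $\mathbb R\times\mathbb R^q$, with
$$Y_i=\beta_0^TZ_i+\epsilon_i,\qquad Z_i=(1,X_i^T)^T,\qquad \epsilon_i=\sigma(X_i)\xi_i, \tag{1}$$
where $\xi_i$ is symmetric, has unit variance and is independent of $X_i$. To a weight function $w$ corresponds the estimator
$$\widehat\beta(w)=\operatorname{argmin}_\beta\sum_{i=1}^n(Y_i-\beta^TZ_i)^2w(X_i), \tag{2}$$
whose asymptotic variance is smallest at $w_0=\sigma^{-2}$. A classical estimator of $w_0$ starts from the ordinary least squares estimator $\widehat\beta^{(0)}$ and smooths its squared residuals $\widehat\epsilon_j^{\,2}$:
$$\widehat w(x)=\frac{\sum_jK((x-X_j)/h)}{\sum_jK((x-X_j)/h)\,\widehat\epsilon_j^{\,2}}. \tag{3}$$
We call $\widehat\beta(\widehat w)$ *efficient* if it has the same asymptotic law as $\widehat\beta(w_0)$.

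Portier (2015) proves that an estimated weight function needs no rate of convergence to give efficiency, as long as it is consistent and lies in a class with a finite entropy integral. For the weights (3) and a design density bounded below on a bounded convex set, his Theorems 5 and 6 turn this into the requirement that $nh^{2q+\delta}\to\infty$ for some $\delta>0$. Consistency of $\widehat w$ needs only $h\to0$ and $nh^q\to\infty$. Our purpose is to locate the exact boundary of efficiency among these consistent bandwidths.

The answer depends on the design and the kernel only. Put
$$S_i=\sum_{j\ne i}K\Big(\frac{X_i-X_j}{h}\Big),\qquad 
\widehat\kappa_n=\frac1n\sum_{i=1}^n\frac{|Z_i|^2}{\sqrt{S_i+|Z_i|^2/n}},\qquad \kappa_n=E\widehat\kappa_n. \tag{4}$$
Assume the conditions of Section 3. In brief, the design has a density and two moments, $\sigma$ is bounded above and below, $\xi_1$ has finite Fisher information and positive density at zero, $K$ is nonnegative with compact support, and $\widehat\beta(w_0)$ improves on $\widehat\beta^{(0)}$ in every direction. We prove that
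$$\widehat\beta(\widehat w)\text{ is efficient}\iff\kappa_n\to0 .$$
No smoothness is asked of $\sigma$, of $K$ or of the design density. Moreover $\widehat\kappa_n-\kappa_n\to0$ in probability, so the criterion can be evaluated before the responses are seen.

The mechanism is simple to describe. Call $X_i$ *isolated* if $S_i=0$; its weight is then $\widehat\epsilon_i^{\,-2}$. Among $m$ isolated points the smallest residual has order $1/m$, so the largest weight has order $m^2$. It competes with the rest of the sample when $m$ reaches $\sqrt n$. Such a point lies almost on the first-step hyperplane and holds the second step there. When there are enough of them, the estimator *collapses*, by which we mean
$$\widehat\beta(\widehat w)=\widehat\beta^{(0)}+o_P(n^{-1/2}).$$
The second step then achieves nothing, although the weights are consistent. The main technical difficulty is that these weights are not equicontinuous in the first-step estimator, even at scale $n^{-1/2}$. We replace equicontinuity by a comparison, in total variation, of the residuals with the errors in the sparse part of the design.

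Sufficient conditions for efficiency with nonparametric weights go back to Carroll (1982) and Robinson (1987); see also Hidalgo (1992) and Andrews (1994). For suitably truncated estimates, it is well known that entropy conditions can be avoided, either by sample splitting or by symmetry combined with a discretized first step (Bickel, 1982; van der Vaart, 1998, Section 25.8; Chernozhukov et al., 2018). We borrow from this literature the device of conditioning on the absolute errors, and our preliminary Theorem 1 is in its spirit. These results do not control the unbounded weights (3).

The closest negative results concern a fixed number of replicates per design point (Fuller and Rao, 1978; Carroll and Cline, 1988), where the weights are inconsistent. Small denominators also produce stable limits in inverse probability weighting (Ma and Wang, 2020). Thresholds for the disappearance of isolated points are due to Penrose (1999). We know of no earlier necessary and sufficient condition for (2)–(3).

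Our setting is narrower than Portier's in some respects: we treat the square loss, the scale model (1) and nonnegative kernels. Our lower bounds concern this estimator and its leave-one-out version, and are not minimax bounds.

Section 2 illustrates the criterion. Section 3 gives an asymptotic representation valid for every consistent bandwidth and derives the criterion from it. Section 4 computes the bandwidth thresholds. Two lemmas are deferred to the appendix.

## 2 Examples

The statements below are proved in Section 4, under conditions (a1)–(a5) of Section 3.

**Example 1 (regular design).** Let the design density be continuous and positive on a smooth strictly convex body, and let $nh^q=c\log n$. There is an explicit $c^*$ such that the estimator is efficient for $c>c^*$ and collapses for $c<c^*$. Thus a logarithmic number of points per window is enough, whereas the entropy condition asks for more than $\sqrt n$.

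**Example 2 (arbitrary bounded design).** The condition $nh^{2q}\to\infty$ gives efficiency for every bounded design with a density. If it fails, efficiency fails for the uniform law on some bounded open set. In this generality the exponent $2q$ cannot be lowered.

**Example 3 (Gaussian design).** Let $X_1$ be standard normal and let $h$ have the customary order $n^{-1/(q+4)}$. The estimator is efficient for $q\le3$ and collapses for $q\ge4$. The simulations of Portier (2015) use this design with $q=4$ and $q=16$. It lies outside the scope of his theorems, and his cross-validated bandwidth lies outside the scope of ours.

**Example 4 (leave-one-out weights).** Omitting the $i$th observation from its own weight makes the condition more restrictive. For the uniform design on $[0,1]$, the uniform kernel and $2nh=c\log n$, the weights (3) are efficient if and only if $c>1/2$. The leave-one-out weights are efficient if and only if $c>3/4$.

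## 3 Asymptotic theory for untrimmed weights

Let $p=q+1$ and
$$\Sigma=EZ_1Z_1^T,\quad \Sigma_0=E\,w_0(X_1)Z_1Z_1^T,\quad V_0=\Sigma_0^{-1},\quad V_1=\Sigma^{-1}E\{\sigma^2(X_1)Z_1Z_1^T\}\Sigma^{-1}.$$
The matrices $V_0$ and $V_1$ are the asymptotic variances of $\widehat\beta(w_0)$ and $\widehat\beta^{(0)}$. We use the following conditions.

- **(a1)** $X_1$ has a Lebesgue density $f$, and $E|X_1|^2<\infty$.
- **(a2)** $\sigma$ is measurable and $0<\underline\sigma\le\sigma\le\overline\sigma<\infty$. The variable $\xi_1$ is independent of $X_1$ and has variance one. Its density $g$ is even and absolutely continuous, with $g(0)>0$ and $\int g'^2/g<\infty$.
- **(a3)** $K$ is even and measurable, $K(0)=1$, and $\underline K\,1_{\{|u|\le r\}}\le K(u)\le1_{\{|u|\le1\}}$ for some $\underline K,r>0$.
- **(a4)** $h$ is deterministic, $h\to0$ and $nh^q\to\infty$.
- **(a5)** $V_1-V_0$ is positive definite.

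Condition (a5) is used only to prove necessity. Since
$$u^T(V_1-V_0)u=E\,\sigma^2(X_1)\{u^T\Sigma^{-1}Z_1-w_0(X_1)u^T\Sigma_0^{-1}Z_1\}^2,$$
it holds unless $\sigma^2(X_1)$ is almost surely a ratio of two affine functions of $X_1$.

Positive constants $c,C$ do not depend on $n$ and may change from line to line. We take $n$ so large that $h\le1$; then $|X_i-X_j|\le h$ implies $|Z_j|\le2|Z_i|$. By (a1), $\max_{i\le n}|Z_i|=o(\sqrt n)$ almost surely.

Write $\mathbf X=(X_1,\dots,X_n)$. By (a2), $g$ is bounded and continuous. Hence, given $\mathbf X$, the errors have densities that are uniformly bounded above, and uniformly bounded below near zero. Given $\mathbf X$ and all the $|\epsilon_i|$, their signs are independent and uniform.

Let $K_{ij}=K((X_i-X_j)/h)$ and $k_{ij}=K_{ij}/(1+S_i)$, so that $\sum_jk_{ij}=1$. Define
$$Q_i=\sum_{j\ne i}K_{ij}\epsilon_j^2,\qquad D_i=\sum_jk_{ij}\epsilon_j^2=\frac{\epsilon_i^2+Q_i}{1+S_i},\qquad \widehat D_i=\sum_jk_{ij}\widehat\epsilon_j^{\,2}=\frac1{\widehat w(X_i)}.$$
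With $\widehat\Sigma=n^{-1}\sum_iZ_iZ_i^T$, let
$$T_n=\widehat\Sigma^{-1}n^{-1/2}\sum_iZ_i\epsilon_i,\qquad G_n=\Sigma_0^{-1}n^{-1/2}\sum_iw_0(X_i)Z_i\epsilon_i .$$
Then $\sqrt n(\widehat\beta^{(0)}-\beta_0)=T_n$ and $\sqrt n(\widehat\beta(w_0)-\beta_0)=G_n+o_P(1)$. Finally, fix $L=10$ and call $\mathcal S=\{i:S_i\le L\}$ the set of *sparse* observations.

### 3.1 The dense observations

Let $\overline\beta$ be the estimator (2) with weights $\widehat w(X_i)1_{\{i\notin\mathcal S\}}$, and let $\overline\Sigma=n^{-1}\sum_{i\notin\mathcal S}Z_iZ_i^T/\widehat D_i$.

**Theorem 1.** *Under (a1)–(a4), $\overline\Sigma=\Sigma_0+o_P(1)$ and $\sqrt n(\overline\beta-\beta_0)=G_n+o_P(1)$.*

*Proof.* There is $c>0$ such that $E(e^{-s\epsilon_j^2}\mid\mathbf X)\le(1+cs)^{-1/2}$ for all $s\ge0$. Indeed, $Ee^{-s\xi_1^2}$ equals $1-s+o(s)$ near zero, is strictly decreasing, and is $O(s^{-1/2})$ at infinity.

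On $\{S_1>L\}$ we have $D_1\ge Q_1/(2S_1)$. Since $1+ky\ge(1+y)^k$ for $k\in[0,1]$ and $y\ge0$, on this event
$$E(e^{-sD_1}\mid\mathbf X,\epsilon_1)\le\Big(1+\frac{cs}{2S_1}\Big)^{-S_1/2}\le\Big(1+\frac{cs}{2L}\Big)^{-5}.$$
Integration against $s^3ds$ gives
$$E\big(D_1^{-4}1_{\{S_1>L\}}\mid\mathbf X,\epsilon_1\big)\le C. \tag{5}$$

Let $\Lambda=|Z_1|^2(1+\epsilon_1^2)$, which is integrable. For any random variables $\Delta_n$,
$$\Delta_n=o_P(1)\ \text{ and }\ E(\Delta_n^2\mid\mathbf X,\epsilon_1)\le C\quad\Longrightarrow\quad E\Lambda|\Delta_n|\to0, \tag{6}$$
because $E\Lambda|\Delta_n|\le E\Lambda\min(|\Delta_n|,M)+CE\Lambda/M$ for every $M$.

Put $\delta_i=D_i^{-1}1_{\{i\notin\mathcal S\}}-w_0(X_i)$. By Lemma 11(i) and (ii), $\delta_1=o_P(1)$. Then (5) and (6) give $E\Lambda(|\delta_1|+\delta_1^2)\to0$. The $\delta_i$ do not depend on the signs of the errors, so
$$E\Big|n^{-1/2}\sum_i\delta_iZ_i\epsilon_i\Big|^2=E\,\delta_1^2|Z_1|^2\epsilon_1^2\to0,\qquad E\,n^{-1}\sum_i|\delta_i||Z_i|^2\to0 .$$
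This proves the theorem with $D_i$ in place of $\widehat D_i$.

We now pass to $\widehat D_i$. The variables $|Z_1|^2D_1^{-1}1_{\{S_1>L\}}$ converge in $L_1$, so they are uniformly integrable. A union bound then gives $\max_{i\notin\mathcal S}|Z_i|^2/(nD_i)=o_P(1)$. Since $\widehat\epsilon_j=\epsilon_j-Z_j^TT_n/\sqrt n$, the triangle inequality gives $|\widehat D_i^{1/2}-D_i^{1/2}|\le2|T_n||Z_i|/\sqrt n$. Therefore
$$\max_{i\notin\mathcal S}|\widehat D_i/D_i-1|=o_P(1),$$
and the first assertion follows.

For the second, let $e_i=|\sum_jk_{ij}\epsilon_jZ_j|/|Z_i|$. Expanding the squares,
$$|\widehat D_i-D_i|\le\frac{2|T_n||Z_i|e_i}{\sqrt n}+\frac{4|T_n|^2|Z_i|^2}{n}.$$
Hence, on the event $\max_i|Z_i|\le\sqrt n$,
$$n^{-1/2}\sum_{i\notin\mathcal S}|Z_i||\epsilon_i|\,|\widehat D_i^{-1}-D_i^{-1}|\le O_P(1)\,\frac1n\sum_i|Z_i|^2|\epsilon_i|\Delta_{n,i},$$
where $\Delta_{n,i}=1_{\{i\notin\mathcal S\}}D_i^{-2}\{e_i+\min(1,|Z_i|/\sqrt n)\}$. Because $E(e_1^2\mid\mathbf X)\le C/(1+S_1)$, we have $\Delta_{n,1}=o_P(1)$. Because $e_1\le2D_1^{1/2}$, its conditional second moment is bounded, by (5). By (6), the right-hand side is $o_P(1)$. ∎

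**Remark 1.** Theorem 1 provides a remedy for every failure described below. Giving weight zero to the observations with $S_i\le10$ yields an efficient estimator under (a1)–(a4) alone.

### 3.2 Weak convergence

The weights of the sparse observations depend only on the residuals indexed by
$$\mathcal N=\{j:\ |X_j-X_i|\le h\text{ for some }i\in\mathcal S\}.$$
By Lemma 11(i), $\nu_n=n^{-1}\sum_{j\in\mathcal N}|Z_j|^2$ tends to zero in $L_1$. Let $\mathcal F$ be the $\sigma$-field generated by $\mathbf X$ and $(\epsilon_j)_{j\notin\mathcal N}$. Define $T_n'$ and $G_n'$ like $T_n$ and $G_n$, but summing the errors over $i\notin\mathcal N$ only. They are $\mathcal F$-measurable, and a conditional variance computation gives $T_n-T_n'=o_P(1)$ and $G_n-G_n'=o_P(1)$.

**Lemma 2.** *Under (a1)–(a4), the total variation distance between the conditional laws, given $\mathcal F$, of $\widehat\epsilon_{\mathcal N}=(\widehat\epsilon_j)_{j\in\mathcal N}$ and $\epsilon_{\mathcal N}=(\epsilon_j)_{j\in\mathcal N}$ tends to zero in probability.*

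*Proof.* We have $\widehat\epsilon_{\mathcal N}=(I-\Pi)\epsilon_{\mathcal N}-b$, where $\Pi_{jk}=Z_j^T\widehat\Sigma^{-1}Z_k/n$ and $b_j=Z_j^TT_n'/\sqrt n$. Both $\Pi$ and $b$ are $\mathcal F$-measurable, $\Pi$ is positive semidefinite, and
$$\operatorname{tr}\Pi\le\|\widehat\Sigma^{-1}\|\nu_n=o_P(1),\qquad |b|^2\le\nu_n|T_n'|^2=o_P(1).$$

Work conditionally on $\mathcal F$, on the event $\operatorname{tr}\Pi\le1/2$. Let $\phi$ be the density of $\epsilon_{\mathcal N}$, and let $\ell=(\nabla\phi/\phi)(\epsilon_{\mathcal N})$. By (a2), the coordinates of $\ell$ are independent and centred, with variances at most $C$. Thus
$$\|\phi(\cdot+b)-\phi\|_1\le\int|b^T\nabla\phi|=E|b^T\ell|\le C|b| .$$

Next write $I-\Pi=e^{-\Gamma}$, with $0\preceq\Gamma\preceq2\Pi$. The density of $e^{-s\Gamma}\epsilon_{\mathcal N}$ is $\phi_s(y)=e^{s\operatorname{tr}\Gamma}\phi(e^{s\Gamma}y)$. Differentiating in $s$ and changing variables,
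$$\|\phi_1-\phi\|_1\le\int\big|\phi(y)\operatorname{tr}\Gamma+\nabla\phi(y)^T\Gamma y\big|\,dy
\le\operatorname{tr}\Gamma+\big(E\ell^T\Gamma\ell\cdot E\epsilon_{\mathcal N}^T\Gamma\epsilon_{\mathcal N}\big)^{1/2}\le C\operatorname{tr}\Pi .$$
The first inequality in each of the last two displays is immediate for smooth compactly supported functions. It extends to $\phi$ by approximation, since $\phi$ and $(1+|y|)|\nabla\phi|$ are integrable. The constants do not depend on the size of $\mathcal N$. By the triangle inequality, the distance in the statement is at most $C(|b|+\operatorname{tr}\Pi)$. ∎

Define, using the true errors,
$$A_n=\frac1n\sum_{i\in\mathcal S}\frac{Z_iZ_i^T}{D_i},\qquad B_n=\frac1{\sqrt n}\sum_{i\in\mathcal S}\frac{Z_i\epsilon_i}{D_i}.$$
Let $G\sim N(0,V_0)$ and $H\sim N(0,V_1-V_0)$ be independent of each other and of the sample. We write $U_n\simeq U_n'$ if $E\varphi(U_n)-E\varphi(U_n')\to0$ for every bounded Lipschitz function $\varphi$.

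**Theorem 3.** *Under (a1)–(a4), the sequence $R_n=(\Sigma_0+A_n)^{-1}(A_nH+B_n)$ is tight, and*
$$\sqrt n\big(\widehat\beta(w_0)-\beta_0,\ \widehat\beta^{(0)}-\beta_0,\ \widehat\beta(\widehat w)-\beta_0\big)\simeq(G,\ G+H,\ G+R_n). \tag{7}$$

*Proof.* Let $U=\sqrt n(\widehat\beta(\widehat w)-\beta_0)$ and $\overline U=\sqrt n(\overline\beta-\beta_0)$. Define $\widehat A,\widehat B$ like $A_n,B_n$, with residuals in place of errors. The normal equations read
$$(\overline\Sigma+\widehat A)(U-\overline U)=\widehat A(T_n-\overline U)+\widehat B .$$
The matrices $(\Sigma_0+A)^{-1}$ and $(\Sigma_0+A)^{-1}A=I-(\Sigma_0+A)^{-1}\Sigma_0$ are bounded uniformly over $A\succeq0$. Multiplying by $(\Sigma_0+\widehat A)^{-1}$ and using Theorem 1, we get
$$(I+o_P(1))(U-\overline U)=\widehat R+o_P(1),\qquad \widehat R=(\Sigma_0+\widehat A)^{-1}\{\widehat A(T_n'-G_n')+\widehat B\}. \tag{8}$$

By Lemma 2, replacing $(\widehat A,\widehat B)$ with $(A_n,B_n)$ changes the law of $(G_n',T_n',\widehat R)$ by $o(1)$ in total variation. Given $\mathbf X$, the pair $(G_n',T_n')$ is independent of $(A_n,B_n)$. By the Lindeberg theorem, its conditional law converges in probability, in the bounded Lipschitz metric, to that of $(G,G+H)$; note that the limiting cross-covariance is $V_0$. The map $t\mapsto(\Sigma_0+A)^{-1}(At+B)$ is Lipschitz uniformly in $(A,B)$. Hence
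$$(G_n',T_n',\widehat R)\simeq(G,G+H,R_n).$$
Together with (8), this shows that $U$ is tight if and only if $R_n$ is tight, and that (7) holds in that case.

It remains to prove tightness. For $i\in\mathcal S$ we have $\epsilon_i^2\le(1+L)D_i$. So, given $\mathbf X$ and the absolute errors, $B_n$ is centred with covariance at most $(1+L)A_n$. It follows that
$$E\big\{|(\Sigma_0+A_n)^{-1}B_n|^2\ \big|\ \mathbf X,|\epsilon_1|,\dots,|\epsilon_n|\big\}\le(1+L)\operatorname{tr}(\Sigma_0+A_n)^{-1}\le C, \tag{9}$$
and $R_n$ is tight. ∎

### 3.3 Efficiency

**Theorem 4.** *Assume (a1)–(a4). Then $\widehat\kappa_n-\kappa_n=o_P(1)$, and each of the following statements implies the next:*

1. *$\kappa_n\to0$;*
2. *$\widehat\beta(\widehat w)=\widehat\beta(w_0)+o_P(n^{-1/2})$;*
3. *$\sqrt n(\widehat\beta(\widehat w)-\beta_0)$ converges in law to $N(0,V_0)$.*

*If (a5) also holds, the three statements are equivalent.*

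*Proof.* Put $a_i=|Z_i|^2/n$ and $\widehat\kappa_n'=\sum_{i\in\mathcal S}a_i(S_i+a_i)^{-1/2}$. By Lemma 11(i) and dominated convergence,
$$E|\widehat\kappa_n-\widehat\kappa_n'|\le E|Z_1|^2S_1^{-1/2}1_{\{S_1>L\}}\to0 .$$
By Lemma 11(iii), $\operatorname{var}\widehat\kappa_n'\to0$. Hence $\widehat\kappa_n$ and $\widehat\kappa_n'$ both equal $\kappa_n+o_P(1)$.

*Statement 1 implies statement 2.* We have
$$\operatorname{tr}A_n=\sum_{i\in\mathcal S}\frac{(1+S_i)a_i}{\epsilon_i^2+Q_i}.$$
Use the subadditivity of $y\mapsto\min(1,y)$ and the bound $\min(1,a/b)\le2a/(a+b)$. Then integrate out $\epsilon_1$, using $\int(t^2+b)^{-1}dt=\pi b^{-1/2}$. This gives
$$E\min(1,\operatorname{tr}A_n)\le C\,E\,|Z_1|^2(Q_1+a_1)^{-1/2}1_{\{1\in\mathcal S\}}. \tag{10}$$
By Lemma 12, and since $a_1\ge1/n$, the right-hand side is at most $C\kappa_n+C\sqrt n\,e^{-\sqrt n}$. Thus $A_n=o_P(1)$. The conditional covariance bound preceding (9) gives $B_n=o_P(1)$. So $R_n=o_P(1)$, and Theorem 3 applies.

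*Statement 2 implies statement 3.* This is Slutsky's lemma.

*Under (a5), statement 3 implies statement 1.* By Theorem 3, $G+R_n$ converges in law to $G$. The two summands are independent and the characteristic function of $G$ has no zero. Therefore $R_n=o_P(1)$.

The same is true when $H$ is replaced by an independent copy $H'$. Subtracting gives
$$(\Sigma_0+A_n)^{-1}A_n(H-H')=o_P(1).$$
By (a5), $H-H'$ is a nondegenerate Gaussian vector, and it is independent of $A_n$. Hence $(\Sigma_0+A_n)^{-1}A_n=o_P(1)$. This says that $(\Sigma_0+A_n)^{-1}\Sigma_0\to I$ in probability, that is, $A_n=o_P(1)$.

We now bound $A_n$ from below. Let
$$\zeta_i=\frac{a_i}{\epsilon_i^2+S_i+a_i},\qquad W=\sum_{i\in\mathcal S}\zeta_i1_{\{Q_i\le2\overline\sigma^2S_i\}},\qquad \mu=\sum_{i\in\mathcal S}E(\zeta_i\mid\mathbf X).$$
Then $\operatorname{tr}A_n\ge cW$. Given $\mathbf X$, the $\zeta_i$ are independent and lie in $[0,1]$, so $E(W^2\mid\mathbf X)\le\mu+\mu^2$. The $i$th indicator is conditionally independent of $\zeta_i$, and by Markov's inequality it has conditional mean at least $1/2$. So $E(W\mid\mathbf X)\ge\mu/2$. The Paley–Zygmund inequality yields
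$$P(W\ge\mu/4\mid\mathbf X)\ge\frac{\mu}{16(1+\mu)}.$$
As $W=o_P(1)$, this forces $\mu=o_P(1)$.

Finally, for $0<b\le L+1$,
$$E\{(\epsilon_i^2+b)^{-1}\mid\mathbf X\}\ge\frac{P(\epsilon_i^2\le b\mid\mathbf X)}{2b}\ge cb^{-1/2}.$$
Thus $\mu\ge c\widehat\kappa_n'$ whenever $\max_ia_i\le1$. It follows that $\widehat\kappa_n'=o_P(1)$, and therefore $\kappa_n\to0$. ∎

**Remark 2.** Let $\pi_\theta(x)=P\{K((x-X_2)/h)>\theta\}$. For every fixed $\theta\in(0,1)$,
$$\sqrt n\,E|Z_1|\{1-\pi_0(X_1)\}^{n-1}\ \le\ \kappa_n\ \le\ \sqrt n\,E|Z_1|\{1-\pi_\theta(X_1)\}^{n-1}+o(1). \tag{11}$$
The lower bound is the contribution of $\{S_1=0\}$. For the upper bound, note that $S_1\le\theta$ forces $K_{1j}\le\theta$ for all $j\ge2$, and that $E|Z_1|^2S_1^{-1/2}1_{\{S_1>\theta\}}\to0$. For the uniform kernel, $\pi_\theta=\pi_0$.

### 3.4 Collapse to the first step

**Theorem 5.** *Assume (a1)–(a4). If*
$$\iota_n:=\inf_{|u|=1}\sqrt n\,E\,|u^TZ_1|1_{\{S_1=0\}}\to\infty,$$
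*then $\widehat\beta(\widehat w)=\widehat\beta^{(0)}+o_P(n^{-1/2})$.*

*Proof.* We have $R_n-H=(\Sigma_0+A_n)^{-1}(B_n-\Sigma_0H)$. By (7) and (9), it suffices to show that $\lambda_{\min}(A_n)\to\infty$ in probability.

Split $\{1,\dots,n\}$ into $2p$ deterministic blocks $I_k$, each of size at least $n/(3p)$. Put
$$F_k(u)=\frac1{\sqrt n}\sum_{i\in I_k,\,S_i=0}|u^TZ_i|,\qquad M_k=\frac1n\sum_{i\in I_k,\,S_i=0}\frac{Z_iZ_i^T}{\epsilon_i^2},\qquad M=\sum_kM_k\preceq A_n .$$

The function $F_k$ is a seminorm, and $EF_k$ is a norm bounded below by $\iota_n|u|/(3p)$. The unit sphere of $EF_k$ has a $1/4$-net, in that norm, with at most $9^p$ points. For large $n$ these points lie in the Euclidean unit ball. By Lemma 11(iii), $3/4\le F_k\le5/4$ on the net with probability tending to one. On that event, the triangle inequality gives first $F_k\le5/3$ and then $F_k\ge1/3$ on the whole sphere. Hence $\inf_{|u|=1}F_k(u)\to\infty$ in probability.

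Let $u_k$ be a unit eigenvector of $M-M_k$ for its smallest eigenvalue. It is a function of $\mathbf X$ and of the errors outside $I_k$. Condition on these variables and suppose that $\max_i|Z_i|\le\sqrt n$. For $b\ge1$, the event $u_k^TM_ku_k\le b^2$ requires $|\epsilon_i|\ge|u_k^TZ_i|/(b\sqrt n)$ for every isolated $i\in I_k$. Its conditional probability is therefore at most $\exp\{-cF_k(u_k)/b\}$. Thus $\min_ku_k^TM_ku_k\to\infty$ in probability.

Since $\sum_k\operatorname{tr}\{(I+M)^{-1}M_k\}\le p$, one of the $2p$ terms is at most $1/2$. For that $k$ we have $M_k\preceq(I+M)/2$, or equivalently $M_k\preceq I+(M-M_k)$. Consequently
$$u_k^TM_ku_k\le1+\lambda_{\min}(M-M_k)\le1+\lambda_{\min}(A_n).\qquad∎$$

## 4 Application to the choice of the bandwidth

In this section $\lambda=nh^q$. We write $v_\theta$ for the volume of $\{K>\theta\}$, and $v=v_0$.

### 4.1 Densities bounded below

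We add the following condition.

- **(b)** $f$ vanishes outside a compact strictly convex set $\mathcal Q$ with nonempty interior and $C^2$ boundary (an interval if $q=1$), and $f$ is continuous and positive on $\mathcal Q$.

Let $f_0=\min_{\mathcal Q}f$ and $f_1=\min_{\partial\mathcal Q}f$, and define
$$c^*=\frac1v\max\Big\{\frac1{2f_0},\ \frac{1-2/q}{f_1}\Big\}.$$

**Theorem 6.** *Assume (a1)–(a4) and (b). If $\liminf nh^q/\log n>c^*$, then $\widehat\beta(\widehat w)$ is efficient. If $\limsup nh^q/\log n<c^*$, then it collapses.*

*Proof.* Let $x\in\mathcal Q$ be at distance $\tau h$ from the boundary, with $\tau\le1$. Within the unit ball, $(\mathcal Q-x)/h$ agrees with a half-space $\{u:\nu^Tu\le\tau\}$, $|\nu|=1$, up to a set of volume $O(h)$, uniformly in $x$. Because $K$ is even, this half-space meets $\{K>\theta\}$ in a volume between $v_\theta/2$ and $v_\theta/2+C\tau$. The set of all such $x$ has volume $O(h)$. So (11) gives
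$$\kappa_n\le C\sqrt n\,\big\{e^{-\lambda(f_0v_\theta-o(1))}+h\,e^{-\lambda(f_1v_\theta/2-o(1))}\big\}+o(1).$$
Here $h=n^{-1/q}e^{o(\lambda)}$, and $v_\theta\uparrow v$ as $\theta\downarrow0$. Suppose that $\lambda\ge a\log n$ with $a>c^*$. Then for small $\theta$ both $1/2-af_0v_\theta$ and $1/2-1/q-af_1v_\theta/2$ are negative. Hence $\kappa_n\to0$, and Theorem 4 applies.

Now suppose that $\lambda\le a\log n$ with $0<a<c^*$, and let $\delta>0$ be small. There are two cases.

If $avf_0<1/2$, choose a closed ball in the interior of $\mathcal Q$ on which $f<f_0+\delta$. On this ball, $\pi_0\le(f_0+\delta)vh^q$ for large $n$. The integral of $|u^T(1,x^T)^T|$ over the ball is bounded below, uniformly in $|u|=1$. Thus
$$\iota_n\ge n^{1/2-av(f_0+\delta)-o(1)}\to\infty .$$

Otherwise $avf_1<1-2/q$, so $q\ge3$. By strict convexity, no relatively open part of $\partial\mathcal Q$ lies in a hyperplane. So there are $q+1$ affinely independent boundary points at which $f<f_1+\delta$. Fix small neighbourhoods of these points. For every unit vector $u$, we have $|u^T(1,x^T)^T|\ge c$ throughout one of them.

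In that neighbourhood, the points of $\mathcal Q$ within $\delta h$ of the boundary have volume at least $c\delta h\ge c\delta n^{-1/q}$. They satisfy $\pi_0\le(f_1+\delta)(v/2+C\delta)h^q$. Thus
$$\iota_n\ge n^{1/2-1/q-a(f_1+\delta)(v/2+C\delta)-o(1)}\to\infty .$$
In both cases Theorem 5 applies. ∎

**Remark 3.** Suppose only that $f$ is bounded below on a bounded convex support $\mathcal Q$ with nonempty interior, as in Portier (2015). By convexity, a ball of radius $rh$ centred in $\mathcal Q$ has probability at least $ch^q$. So (11) still gives efficiency when $nh^q\ge C\log n$ with $C$ large enough.

### 4.2 The critical window

At the threshold, the limit is governed by the few isolated points whose residuals have order $n^{-1/2}$.

**Theorem 7.** *Assume (a1)–(a4) and (b), with $q\le3$, $f=1$ on $\mathcal Q$ and $K(u)=1_{\{|u|\le1\}}$. Suppose that $vnh^q-\frac12\log n\to\gamma\in\mathbb R$. Let $\{(x_k,t_k)\}$ be a Poisson process on $\mathcal Q\times\mathbb R$ with intensity $e^{-\gamma}g(0)\sigma(x)^{-1}dx\,dt$, independent of $(G,H)$. With $z_k=(1,x_k^T)^T$, set*
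$$A=\sum_k\frac{z_kz_k^T}{t_k^2},\qquad B=\lim_{M\to\infty}\sum_{|t_k|\le M}\frac{z_k}{t_k}\quad\text{(in probability)}.$$
*Then $\sqrt n(\widehat\beta(\widehat w)-\beta_0)$ converges in law to $G+(\Sigma_0+A)^{-1}(AH+B)$.*

*Proof.* By Theorem 3, it suffices to show that $(A_n,B_n)$ converges in law to $(A,B)$.

Given $X_1$, the variable $S_1$ is binomial with mean at least $(1/4-o(1))\log n$. Thus $P(S_1\le L\mid X_1)\le n^{-1/4+o(1)}$, uniformly. If $S_1\ge1$, then $Q_1\ge\epsilon_j^2$ for a neighbour $j$, so $E\{(Q_1+1/n)^{-1/2}\mid\mathbf X\}\le C\log n$. The argument for (10) then shows that the sparse points that are not isolated contribute $o_P(1)$ to $A_n$. By the conditional covariance bound, they also contribute $o_P(1)$ to $B_n$.

For $x$ farther than $h$ from the boundary, $\sqrt n\,P(S_1=0\mid X_1=x)\to e^{-\gamma}$ uniformly. The remaining $x$ contribute at most $n^{1/4-1/q+o(1)}\to0$ to $\sqrt nP(S_1=0)$.

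Consider the point process $\{(X_i,\sqrt n\epsilon_i):S_i=0\}$. Let $\varphi\ge0$ be continuous with compact support. Given $\mathbf X$, the Laplace functional at $\varphi$ is $\prod_{S_i=0}(1-b_i)$, where
$$b_i=\frac1{\sqrt n\,\sigma(X_i)}\int\big(1-e^{-\varphi(X_i,t)}\big)\,g\Big(\frac t{\sqrt n\,\sigma(X_i)}\Big)dt=O(n^{-1/2}).$$
The mean of $\sum_{S_i=0}b_i$ converges to the integral of $1-e^{-\varphi}$ against the stated intensity. Its variance tends to zero by Lemma 11(iii). So the point process converges to the Poisson process. The sums restricted to $|t|\le M$ therefore converge jointly in law, the limit having no point with $t=0$ or $|t|=M$.

The terms with $|t|>M$ contribute at most $C/M$ to the mean of $\operatorname{tr}A_n$. By symmetry of the signs, their sum in $B_n$ has second moment at most $C/M$. The same bounds hold for the Poisson process. Letting $M\to\infty$ completes the proof. ∎

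### 4.3 Arbitrary bounded designs

**Theorem 8.** *Assume (a3) and (a4). If $nh^{2q}\to\infty$, then $\widehat\beta(\widehat w)$ is efficient whenever (a1) and (a2) hold and $X_1$ is bounded. Otherwise there is a bounded open set $O$, not depending on $n$, such that for $X_1$ uniform on $O$, efficiency fails whenever (a2) and (a5) hold.*

*Proof.* Partition $\mathbb R^q$ into cubes of diameter $rh$, with probabilities $p_1,p_2,\dots$. If $X_1$ is bounded, only $O(h^{-q})$ of these are positive. For $\theta<\underline K$,
$$E\{1-\pi_\theta(X_1)\}^{n-1}\le\sum_lp_l(1-p_l)^{n-1}\le C/\lambda .$$
By (11), $\kappa_n\le C(nh^{2q})^{-1/2}+o(1)$. This proves the first part.

For the second part, restrict $n$ to a subsequence along which $\lambda\le C\sqrt n$. Let $O_n$ be the union of the open cubes of volume $1/n$ centred at the points of $h\mathbb Z^q\cap[0,1]^q$. Its volume satisfies $|O_n|\sim1/\lambda\to0$. The cubes have side $o(h)$, so for large $n$ a ball of radius $h$ meets at most $3^q$ of them.

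With $n_0=1$, choose large $n_1<n_2<\cdots$ inductively so that:

- $|O_{n_k}|\le2^{-k-2}/n_{k-1}$;
- at least half of the cubes of $O_{n_k}$ are farther than $h_{n_k}$ from $\bigcup_{l<k}O_{n_l}$.

This is possible because the latter set is a finite union of cubes of total volume at most $1/4$.

Let $O=\bigcup_kO_{n_k}$ and $n=n_k$. If $x$ lies in one of the cubes described in the second item, the ball of radius $h$ about $x$ meets $O$ in a volume at most $(3^q+1)/n$. So $\pi_0(x)\le C/n$ on a set of probability at least $c/\lambda$. By (11), $\kappa_n\ge c\sqrt n/\lambda\ge c$ along $(n_k)$. Theorem 4 concludes the proof. ∎

### 4.4 Gaussian design

**Theorem 9.** *Assume (a2)–(a5) and $X_1\sim N(0,I_q)$. Then $\widehat\beta(\widehat w)$ is efficient if and only if*
$$nh^{2q}/(\log n)^{q-1}\to\infty .$$
*If $nh^{2q}/(\log n)^{q-2}\to0$, then it collapses.*

*Proof.* Let $\rho=\sqrt{2\log\lambda}$ and $b_n=\sqrt n\,\rho^{q-1}/\lambda$.

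For $\theta<\underline K$ we have $\pi_\theta(x)\ge ch^qe^{-|x|^2/2}$. This is clear for $|x|\le1$. For $|x|>1$, the ball of radius $rh$ about $x$ contains a ball of radius $rh/2$ on which $f\ge f(x)$. Use (11), pass to polar coordinates, and substitute $y=\lambda e^{-|x|^2/2}$ on $\{|x|>1\}$. This gives
$$\kappa_n\le C\sqrt n\Big\{e^{-c\lambda}+\frac1\lambda\int_0^\lambda\Big(2\log\frac\lambda y\Big)^{(q-1)/2}e^{-cy}dy\Big\}+o(1)\le Cb_n+o(1).$$

Along the indices with $\lambda>n^{2/3}$, we have $b_n\to0$. Along the others, $h\rho\to0$, and so $P(|X_1|\ge\rho+h)\ge c\rho^{q-2}/\lambda$. For $|x|\ge\rho+h$, we have $\pi_0(x)\le Ch^qe^{-\rho^2/2}=C/n$. By rotational symmetry, $E(|u^TZ_1|\mid|X_1|)\ge c$ when $|u|=1$ and $|X_1|\ge1$. Hence, along these indices,
$$\kappa_n\ge cb_n,\qquad \iota_n\ge cb_n/\rho .$$

It follows that $\kappa_n\to0$ if and only if $b_n^{-2}=nh^{2q}/(2\log\lambda)^{q-1}\to\infty$. This condition and the stated one both force $\sqrt n\le\lambda\le n$ eventually, so they are equivalent. Theorem 4 gives the first assertion.

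If $nh^{2q}/(\log n)^{q-2}\to0$, then $\lambda\le n^{2/3}$ eventually. Where $\lambda\ge n^{1/4}$, the quantity $(b_n/\rho)^2$ has order $(\log n)^{q-2}/(nh^{2q})$. Elsewhere $b_n/\rho\ge n^{1/4}/\rho$. So $\iota_n\to\infty$, and Theorem 5 applies. ∎

### 4.5 Leave-one-out weights

Let $\widehat\beta^-$ be the estimator (2) in which observation $i$ has weight $S_i/\sum_{j\ne i}K_{ij}\widehat\epsilon_j^{\,2}$ if $S_i>0$, and weight zero otherwise. Let $m_k=\#\{i:S_i=k\}$.

**Theorem 10.** *Assume (a1)–(a5), with $X_1$ bounded and $K(u)=1_{\{|u|\le1\}}$. Then $\widehat\beta(\widehat w)$ is efficient if and only if $Em_0=o(n^{1/2})$, and $\widehat\beta^-$ is efficient if and only if $Em_1=o(n^{1/4})$.*

*Proof.* The first equivalence follows from Theorem 4 and (11).

For the second, set $k_{ii}=0$ and $k_{ij}=K_{ij}/S_i$, so that $D_i=Q_i/S_i$. Drop the isolated points from $A_n$ and $B_n$. The proof of Theorem 1 is unchanged. So is that of Theorem 3, apart from its last paragraph. Hence (7) holds for $\widehat\beta^-$ as soon as $R_n$ or $\sqrt n(\widehat\beta^--\beta_0)$ is tight.

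As in Theorem 4, efficiency forces $R_n=o_P(1)$ and $A_n=o_P(1)$, and therefore $B_n=o_P(1)$. Thus $\widehat\beta^-$ is efficient if and only if $(A_n,B_n)=o_P(1)$.

We shall use the bound
$$Em_k\le C(\log n)^{k-1}Em_1+o(1),\qquad2\le k\le L. \tag{12}$$
It follows by comparing binomial probabilities where $n\pi_0(X_1)\le3\log n$. Elsewhere $P(S_1\le L\mid X_1)=o(1/n)$, uniformly.

*Sufficiency.* Both $\operatorname{tr}A_n$ and the conditional second moment of $B_n$, given $\mathbf X$ and the absolute errors, are at most a constant times
$$\tau=\frac1n\sum_{1\le S_i\le L}\Big(1+\frac{1+\epsilon_i^2}{Q_i^2}\Big).$$
The probability $P(Q_i\le y\mid\mathbf X,\epsilon_i)$ is at most $Cy^{1/2}$ if $S_i=1$, and at most $Cy$ if $S_i\ge2$. Integrating these tails gives
$$E\min(1,\tau)\le Cn^{-1/4}Em_1+Cn^{-1/2}\sum_{k=2}^LEm_k .$$
By (12), this tends to zero when $Em_1=o(n^{1/4})$.

*Necessity.* Suppose that $Em_1\ge cn^{1/4}$ along a subsequence. Deleting $X_j$ changes $m_1$ by at most
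$$d_j=\#\{i:|X_i-X_j|\le h,\ S_i\in\{1,2\}\}.$$
We have $d_j\le C$ by Lemma 11(i), and $\sum_jd_j\le3(m_1+m_2)$. The Efron–Stein inequality, recalled in the appendix, and (12) give $\operatorname{var}m_1=o\{(Em_1)^2\}$. So $m_1\ge cn^{1/4}$ with probability tending to one.

Consider the pairs $(i,j)$ in which $j$ is the only neighbour of $i$. Each point belongs to at most $C$ of them, so we can select $cn^{1/4}$ disjoint pairs. Given $\mathbf X$, the events $\{|\epsilon_i|\ge\sqrt n\,\epsilon_j^2\}$ attached to these pairs are independent, and each has probability at least $cn^{-1/4}$. Thus, with probability bounded away from zero, some term of $B_n$ has norm at least one. Its sign is uniform and independent of the other signs. It follows that $P(|B_n|\ge1)$ is bounded away from zero along the subsequence. ∎

For the uniform design on $[0,1]$ and $2nh=c\log n$, we have $Em_0=(1+o(1))n^{1-c}+o(1)$ and $Em_1=(c+o(1))n^{1-c}\log n+o(1)$. This gives Example 4.

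## 5 Appendix: sparse points and negative moments of kernel sums

We use the following form of the Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). Let $F$ be a square integrable function of independent variables $X_1,\dots,X_n$, and let $F^{(j)}$ be any square integrable function of the variables other than $X_j$. Then $\operatorname{var}F\le\sum_jE(F-F^{(j)})^2$.

**Lemma 11.** *Assume (a1)–(a4).*

*(i) Fix $l\ge0$ and let $N_j(l)=\#\{i:|X_i-X_j|\le h,\ S_i\le l\}$, where $i=j$ is allowed. Then $N_j(l)$ is bounded by a constant, and $P\{N_1(l)>0\}\to0$. In particular, $S_1\to\infty$ in probability.*

*(ii) $D_1\to\sigma^2(X_1)$ in probability.*

*(iii) The variance of $F=n^{-1/2}\sum_{i\in I}\chi(X_i,S_i)$ tends to zero, uniformly over deterministic sets $I\subset\{1,\dots,n\}$ and measurable functions $\chi$ with $|\chi(x,s)|\le(1+|x|^2)^{1/2}1_{\{s\le L\}}$.*

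*Proof.* (i) Cover the closed unit ball by finitely many of its subsets, each of positive volume and of diameter at most $r$. Call their images under $u\mapsto X_j+hu$ cells. A cell that contains a point $X_i$ with $S_i\le l$ contains at most $1+l/\underline K$ sample points. This bounds $N_j(l)$.

Now condition on $X_1=x$, where $x$ is a Lebesgue point of $f$ with $f(x)>0$. Almost every value of $X_1$ has this property. For large $n$, each cell has probability at least $cf(x)h^q$, so the number of points it contains tends to infinity in probability. Dominated convergence gives $P\{N_1(l)>0\}\to0$.

(ii) Take $x$ as above and also a Lebesgue point of $\sigma^2f$. Given $X_1=x$, the sum $\sum_jK_{1j}|\sigma^2(X_j)-\sigma^2(x)|$ has mean $o(nh^q)$. Also $S_1\ge cf(x)nh^q$ with probability tending to one. Hence $\sum_jk_{1j}\sigma^2(X_j)\to\sigma^2(X_1)$ in probability. Truncating $\xi_j^2$ at $M$ gives
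$$E\Big\{\Big|\sum_jk_{1j}\sigma^2(X_j)(\xi_j^2-1)\Big|\ \Big|\ \mathbf X\Big\}\le CM(1+S_1)^{-1/2}+CE\xi_1^21_{\{\xi_1^2>M\}} .$$
Let $n\to\infty$ and then $M\to\infty$.

(iii) Let $F^{(j)}$ be $F$ recomputed without $X_j$, with the same normalization. Deleting $X_j$ lowers each $S_i$ by at most one. It therefore affects at most $N_j(L+1)$ terms, each by at most $4|Z_j|/\sqrt n$. By (i) and the Efron–Stein inequality,
$$\operatorname{var}F\le CE|Z_1|^21_{\{N_1(L+1)>0\}}\to0.\qquad∎$$

The last lemma explains why the law of the errors does not appear in $\kappa_n$. A bound conditional on the whole design would lose a logarithm when a single neighbour dominates $S_1$. Averaging over the design removes this loss.

**Lemma 12.** *Assume (a2) and (a3). There is a constant $C$ such that, for all $n\ge4$, $h>0$ and $a>0$,*
$$E\{(Q_1+a)^{-1/2}\mid X_1\}\le C\,E\{(S_1+a)^{-1/2}\mid X_1\}+Ca^{-1/2}e^{-\sqrt n}.$$

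*Proof.* Condition on $X_1$ throughout. Since $\sigma\ge\underline\sigma$, we may replace $Q_1$ by $Q=\sum_{j\ge2}K_{1j}\xi_j^2$. Let $\xi$ have density $g$, and put
$$\psi(s)=E(1-e^{-sK_{12}}),\qquad \Phi(s)=s^{1/2}\exp\{-as-(n-1)\psi(s)\}.$$
We have $Ee^{-sQ}=\{1-E\psi(s\xi^2)\}^{n-1}\le\exp\{-(n-1)E\psi(s\xi^2)\}$. Moreover $E\xi^2=1$, and $E\log|\xi|$ is finite because $g$ is bounded. Jensen's inequality then gives
$$s^{1/2}Ee^{-s(Q+a)}\le\exp\{E\log\Phi(s\xi^2)-E\log|\xi|\}\le e^{-E\log|\xi|}\,E\Phi(s\xi^2).$$
Integrate against the scale-invariant measure $ds/s$, using $\int_0^\infty s^{1/2}e^{-sb}\,ds/s=\sqrt{\pi/b}$. We obtain
$$\sqrt\pi\,E(Q+a)^{-1/2}\le e^{-E\log|\xi|}\int_0^\infty\Phi(s)\frac{ds}s .$$

For $0\le y\le1$,
$$e^{-(n-1)y}\le e\,(1-y)^{n-1}+e^{1-\sqrt n}.$$
For $y\le n^{-1/2}$ this follows from $\log(1-y)\ge-y-y^2$, and for larger $y$ the second term suffices. Apply it with $y=\psi(s)$, and note that $\{1-\psi(s)\}^{n-1}=Ee^{-sS_1}$. The last integral is then at most
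$$\sqrt\pi\,\big\{e\,E(S_1+a)^{-1/2}+a^{-1/2}e^{1-\sqrt n}\big\}.\qquad∎$$

## References

Andrews, D. W. K. (1994). Asymptotics for semiparametric econometric models via stochastic equicontinuity. *Econometrica* 62, 43–72.

Bickel, P. J. (1982). On adaptive estimation. *Annals of Statistics* 10, 647–671.

Boucheron, S., G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Carroll, R. J. (1982). Adapting for heteroscedasticity in linear models. *Annals of Statistics* 10, 1224–1233.

Carroll, R. J. and D. B. H. Cline (1988). An asymptotic theory for weighted least-squares with weights estimated by replication. *Biometrika* 75, 35–43.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

Fuller, W. A. and J. N. K. Rao (1978). Estimation for a linear regression model with unknown diagonal covariance matrix. *Annals of Statistics* 6, 1149–1158.

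Hidalgo, J. (1992). Adaptive estimation in time series regression models with heteroskedasticity of unknown form. *Econometric Theory* 8, 161–187.

Ma, X. and J. Wang (2020). Robust inference using inverse probability weighting. *Journal of the American Statistical Association* 115, 1851–1860.

Penrose, M. D. (1999). A strong law for the largest nearest-neighbour link between random points. *Journal of the London Mathematical Society* 60, 951–960.

Portier, F. (2015). Efficiency of Z-estimators indexed by the objective functions. arXiv:1509.04413.

Robinson, P. M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. *Econometrica* 55, 875–891.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
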